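\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Weighted K-Center in Euclidean Space: Beyond Factors $3$ and $1+\sqrt{3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A good training subset should cover the data and should favor the points on which a model is uncertain. Ramalingam, Awasthi and Kumar capture both goals in one objective, the $k$-center radius plus the total weight of the selected points, and give a $3$-approximation for it. By a known hardness result, this factor cannot be lowered for arbitrary metrics unless $\mathrm{P}=\mathrm{NP}$. For Euclidean embeddings, known $k$-supplier techniques give $1+\sqrt3\approx2.732$. We go below both factors with a deterministic $2.68$-approximation that allows arbitrary nonnegative weights and runs in polynomial time in any dimension. When the weights serve only to forbid some points as centers, we obtain a factor of $2.58$. This is less than $\sqrt7\approx2.646$, the factor below which Euclidean $k$-supplier is NP-hard to approximate.
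\end{abstract}

\section{Introduction}
Labeling data and training on it are expensive, so one often has to choose $k$ points from a much larger pool. Margin sampling~\cite{RS06} takes the points on which a seed model is least certain, while the core-set method~\cite{SS18} solves a $k$-center problem on the embeddings. Ramalingam, Awasthi and Kumar~\cite{RAK23} combine the two. They minimize the covering radius of the subset plus a multiple of its total weight, and their main theorem is a $3$-approximation for this \emph{weighted $k$-center} objective.

Can the factor be improved? The triangle inequality alone is not enough: for general metrics, a result of Chuzhoy et al.~\cite{CGH05} implies that every smaller constant is NP-hard to achieve. Any progress must therefore use the geometry of the embeddings. In Euclidean space one can treat the problem as a $k$-supplier problem and obtain $1+\sqrt3$ from~\cite{NSS20,LNW21}. We explain both facts in Section~\ref{sec:previous}. To our knowledge, no better factor was known in unrestricted dimension, even for weights in $\{0,1\}$.

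The supplier view discards the fact that every candidate center must itself be covered. This fact lets us select well-separated candidates directly, since each of them accounts for a different optimal center. Near a selected point, what is left of any cluster lies in a spherical cap of small diameter and is easy to cover. The difficulty is that such selections can be far heavier than the optimal centers they account for. We show that if they are stopped at the right moment, they can be charged to other optimal centers.

Our results hold in Euclidean space of any dimension:
\begin{itemize}
\item We give a deterministic $2.68$-approximation for weighted $k$-center with arbitrary nonnegative weights (Theorem~\ref{thm:main}).
\item We give a $2.58$-approximation for the special case of $k$-center with forbidden centers (Theorem~\ref{thm:forbidden}). In general metrics, this problem and $k$-supplier have the same approximation threshold, namely $3$. Our result shows that in Euclidean space the former is strictly easier, unless $\mathrm{P}=\mathrm{NP}$.
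\end{itemize}

\section{Previous Work}\label{sec:previous}
{\bf Weighted $k$-Center.}
The unweighted problem has a $2$-approximation~\cite{Gon85,HS85}. Hochbaum and Shmoys~\cite{HS86} obtain a factor of $3$ when the total weight of the centers is subject to a budget. We use their technique of guessing the optimal radius and bounding the optimum through well-separated points. The additive objective studied here is from~\cite{RAK23}. The second phase of our main algorithm, and the way its cost is spread over the optimal centers, follow Chv\'atal's greedy algorithm for weighted set cover~\cite{Chv79}.

{\bf Hardness in general metrics.}
In $k$-center with forbidden centers, all points must be covered, but the $k$ centers must come from a given subset $F$ of the points. For every $\epsilon>0$, it is NP-hard to approximate this problem within $3-\epsilon$ in general metrics. This comes from the construction in~\cite[Theorem~4.1]{CGH05}, as pointed out in~\cite{ASW21}; see also~\cite{The26}, which applies it to fair $k$-center. The bound carries over to the objective of~\cite{RAK23}. Give weight $0$ to the points of $F$ and weight $1$ to the rest, and make the multiplier of the weight term larger than three times the diameter. Then every $3$-approximate solution lies in $F$, and its cost equals its radius.

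{\bf Euclidean clustering.}
In $k$-supplier, the candidate centers need not be covered. Nagarajan, Schieber and Shachnai~\cite{NSS20} give a $(1+\sqrt3)$-approximation in Euclidean space. They observe that a unit ball holds at most two points of a set whose pairwise distances exceed $\sqrt3$, so covering such a set is an edge cover problem. We reuse this reduction in Section~\ref{sec:forbidden}. The same factor is known with outliers~\cite{ASW21,LNW21} and with priorities~\cite{LNW21}.

A minimum-weight edge cover with at most $k$ edges can also be found in polynomial time~\cite[Theorem~4]{LNW21}. Using it in the reduction gives at most $k$ centers whose weight is at most that of the optimal subset. Filling up to $k$ centers with the lightest remaining points adds at most that weight again. This yields a $(1+\sqrt3)$-approximation for our objective, which we regard as the best previous bound.

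Feder and Greene~\cite{FG88} show that Euclidean $k$-supplier and $k$-center are NP-hard to approximate within $\sqrt7-\epsilon$ and $\sqrt3-\epsilon$, respectively. Angelidakis, Sergeev and Westermark~\cite{ASW21} obtain a factor of $2.5$ for the related matroid center problem on the real line.

\section{Preliminaries and notations}
The data points are indexed by $G=\{1,\dots,n\}$. Point $i$ has an embedding $x_i\in\mathbb{R}^E$ and a weight $w(i)\ge0$, such as its margin score. The dimension $E$ is part of the input. We write $d(i,j)=\|x_i-x_j\|$ for the Euclidean distance and $d(i,S)=\min_{j\in S}d(i,j)$, with $d(i,\emptyset)=\infty$. All ties are broken by index.

\noindent
{\bf The objective.}
Given $1\le k\le n$ and $\lambda\ge0$, we seek a set $S\subseteq G$ of exactly $k$ points minimizing
\begin{equation}\label{eq:obj}
r(S)+\lambda w(S),\qquad\text{where}\quad r(S)=\max_{i\in G}d(i,S),\quad w(S)=\sum_{i\in S}w(i).
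\end{equation}

\noindent
{\bf Uncovered points.}
Each algorithm has a target factor $\rho$ and a guess $\gamma\ge0$ for the radius of the optimal subset. We set $\tau=\rho-1$. For a point $s$ and a partial solution $S$, let
\[
B(s)=\{i\in G: d(i,s)\le\gamma\},\qquad U_S(s)=\{i\in B(s): d(i,S)>\rho\gamma\}.
\]
Thus $U_S(s)$ is the part of the cluster around $s$ that $S$ has yet to cover.

\noindent
{\bf Load.}
The \emph{load} of $s$ with respect to $S$ is
\[
\ell_S(s)=\begin{cases}
0&\text{if } U_S(s)=\emptyset,\\
1&\text{if } U_S(s) \text{ is nonempty and has diameter at most }\tau\gamma,\\
2&\text{if } U_S(s) \text{ contains two points at distance greater than }\tau\gamma.
\end{cases}
\]

\section{Weighted $k$-Center}\label{sec:main}
In this section $\rho=2.68$ and $\tau=1.68$. The algorithm rests on three properties of loads, which we prove in Lemma~\ref{lem:load} after the main theorem.
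\begin{itemize}
\item[(P1)] Loads never increase as $S$ grows, and $\ell_S(s)=0$ whenever $d(s,S)\le\tau\gamma$.
\item[(P2)] If $d(s,S)\le2\gamma$, then $\ell_S(s)\le1$.
\item[(P3)] Let $S^*$ satisfy $r(S^*)\le\gamma$, and let $L(S)=\sum_{o\in S^*}\ell_S(o)$. Then $L(S\cup\{u\})\le L(S)-\ell_S(u)$ for all $S\subseteq G$ and $u\in G$.
\end{itemize}

Property (P3) suggests always selecting the point with the least weight per unit of load. This keeps the weight small, but it bounds the number of centers only by $2k$. Alternatively, we could select points of load $2$ for as long as any exist. By (P2) these points are well separated, and this will keep the number of centers at most $k$. Now, however, the weight can be arbitrarily bad. For example, take three points at positions $0,1,2$ on a line, with weights $0,1,0$ and $k=2$. The two endpoints are optimal, with radius $\gamma=1$ and weight $0$, but the only point of load $2$ is the heavy one in the middle.

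Algorithm~\ref{alg:main} follows the second rule for $t$ steps and then switches to the first. We will show that some switching time controls the size and the weight together.

\begin{algorithm}[ht]
\SetAlgoLined
1. \textbf{Input:} Points $G$, weights $w$, budget $k$, threshold $\gamma$, switching time $t$.\\
2. Set $S=\emptyset$.\\
3. (Phase 1) While $|S|<t$ and some point has load $2$, add the lightest such point to $S$.\\
4. (Phase 2) While some point has positive load, add to $S$ such a point $u$ minimizing $w(u)/\ell_S(u)$.\\
5. If $|S|>k$, report failure and stop.\\
6. (Padding) Add the $k-|S|$ lightest points of $G\setminus S$ to $S$, and return $S$.
\caption{A two-phase algorithm for Euclidean weighted $k$-center.}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $S^*\subseteq G$ be any set of $k$ points, and let $\gamma\ge r(S^*)$. For some $t\in\{0,\dots,k\}$, Algorithm~\ref{alg:main} returns a set $S$ of exactly $k$ points with
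\[
r(S)\le2.68\,\gamma\qquad\text{and}\qquad w(S)\le2.5\,w(S^*).
\]
Consequently, trying every $\gamma\in\{d(i,j):i,j\in G\}$ and every $t\in\{0,\dots,k\}$, and keeping the best output, is a deterministic polynomial-time $2.68$-approximation for the objective in Eq.~\eqref{eq:obj}.
\end{theorem}

\begin{proof}
We call the points of $S^*$ optimal centers, and define $L$ as in (P3). By (P1), a selected point has load $0$, so no point is selected twice and both phases terminate. After Phase 2, every set $U_S(i)$ is empty. Since $i\in B(i)$, this gives $r(S)\le\rho\gamma$. It remains to choose $t$ and to bound the size and the weight.

\medskip\noindent
\emph{The switching time.}
Let $s_1,\dots,s_m$ be the points that Phase 1 would select if it had no limit on $|S|$. For $0\le j\le m$, let $A_j=\{s_1,\dots,s_j\}$, let $N_j$ be the number of optimal centers of load $2$ with respect to $A_j$, and define the integer
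\[
\Delta_j=j+L(A_j)-k.
\]
Each $s_j$ has load $2$ when it is selected, so by (P2) the points $s_1,\dots,s_m$ are pairwise more than $2\gamma$ apart. Each has an optimal center within distance $\gamma$, and these centers must be distinct. Hence $m\le k$. Moreover, by (P1) and $\tau\ge1$, at least $j$ optimal centers have load $0$ with respect to $A_j$. Therefore $L(A_j)\le(k-j)+N_j$, that is,
\begin{equation}\label{eq:excess}
\Delta_j\le N_j\qquad(0\le j\le m).
\end{equation}
By (P3), adding $s_j$ lowers $L$ by at least $2$, so
\begin{equation}\label{eq:drop}
\Delta_j\le\Delta_{j-1}-1\qquad(1\le j\le m).
\end{equation}
No point has load $2$ with respect to $A_m$, so $\Delta_m\le N_m=0$. Let $t$ be the smallest index with $\Delta_t\le0$, and consider the run with this $t$. Its first phase selects exactly $A_t$.

\medskip\noindent
\emph{The size.}
By (P3), every step of Phase 2 lowers $L$ by at least $1$. The two phases thus select at most $t+L(A_t)=k+\Delta_t\le k$ points, and the run does not fail. From now on, $S$ denotes its output.

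\medskip\noindent
\emph{The weight of the padding.}
Let $\theta$ be the largest weight of a point added in step 6, or $0$ if none is added. Split each weight as $w=w^-+w^+$, where
\[
w^-(i)=\min\{w(i),\theta\},\qquad w^+(i)=\max\{w(i)-\theta,0\}.
\]
Every point outside $S$ has weight at least $\theta$, so $w^-$ takes its largest possible value $\theta$ on it. Since $|S|=|S^*|$, it follows that
\begin{equation}\label{eq:pad}
w^-(S)\le w^-(S^*).
\end{equation}
The points added in step 6 have $w^+=0$. So we only need to bound $w^+$ on the two phases.

\medskip\noindent
\emph{The weight of Phase 1.}
List the optimal centers as $o_1,\dots,o_k$ with $w(o_1)\ge\dots\ge w(o_k)$, and let $1\le j\le t$. By the choice of $t$ we have $\Delta_{t-1}\ge1$, so Eqs.~\eqref{eq:excess} and~\eqref{eq:drop} give
\[
N_{j-1}\ge\Delta_{j-1}\ge\Delta_{t-1}+(t-j)\ge t-j+1.
\]
Thus at least $t-j+1$ optimal centers had load $2$ when $s_j$ was chosen as the lightest point of load $2$. Hence $w(s_j)\le w(o_{t-j+1})$, and the same inequality holds for $w^+$. Summing over $j$ gives
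\begin{equation}\label{eq:phase1}
w^+(A_t)\le w^+(S^*).
\end{equation}

\medskip\noindent
\emph{The weight of Phase 2.}
Each optimal center loses at most two units of load during the run: an \emph{upper} unit, from $2$ to $1$, and a \emph{lower} unit, from $1$ to $0$. It may lose both in the same step. Suppose that Phase 2 selects a point $u$ of load $p\in\{1,2\}$. By (P3), the optimal centers lose at least $p$ units in this step. Choose $p$ of these units and charge $w^+(u)/p$ to each.

Consider a charged unit of an optimal center $o$, and let $q\in\{1,2\}$ be the load of $o$ just before the step. The algorithm could have selected $o$, so $w(u)\le(p/q)\,w(o)$. There are two cases.
\begin{itemize}
\item If $p\le q$, then $w(u)-\theta\le(p/q)(w(o)-\theta)$, so the charge is at most $w^+(o)/q$.
\item If $p=2$ and $q=1$, then, since $w^-(o)=\min\{w(o),\theta\}$, the charge is at most
\[
\max\{w(o)-\theta/2,\,0\}\le w(o)-\tfrac12w^-(o)=w^+(o)+\tfrac12w^-(o).
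\]
\end{itemize}
The upper unit of $o$ is lost in a step with $q=2$, so it is charged at most $\frac12w^+(o)$. The lower unit is charged at most $w^+(o)+\frac12w^-(o)$ in either case. Each unit is charged at most once, so the set $P$ of points selected in Phase 2 satisfies
\begin{equation}\label{eq:phase2}
w^+(P)\le\tfrac32w^+(S^*)+\tfrac12w^-(S^*).
\end{equation}

Adding Eqs.~\eqref{eq:pad}, \eqref{eq:phase1} and~\eqref{eq:phase2}, we obtain
\[
w(S)=w^-(S)+w^+(A_t)+w^+(P)\le\tfrac32w^-(S^*)+\tfrac52w^+(S^*)\le\tfrac52w(S^*).
\]
Finally, let $S^*$ minimize Eq.~\eqref{eq:obj}. The value $\gamma=r(S^*)$ is among those tried, so one of the outputs satisfies
\[
r(S)+\lambda w(S)\le2.68\,r(S^*)+2.5\,\lambda w(S^*)\le2.68\,\big(r(S^*)+\lambda w(S^*)\big).
\]
The running time is bounded at the end of this section.
\end{proof}

We now establish (P1)--(P3). The geometric input is that a selected point covers all but a small cap of any nearby cluster. We state this for general $\rho$, since Section~\ref{sec:forbidden} needs a different value.

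\begin{lemma}\label{lem:cap}
Let $\sqrt5\le\rho\le3$ and $h=(\rho^2-5)/4$. If $d(s,S)\le2\gamma$, then the embeddings of the points of $U_S(s)$ lie in a Euclidean ball of radius $\gamma\sqrt{1-h^2}$.
\end{lemma}

\begin{proof}
Choose $c\in S$ with $D=d(s,c)\le2\gamma$. If $D=0$, then $U_S(s)$ is empty. Otherwise let $e=(x_s-x_c)/D$, a unit vector. For $i\in U_S(s)$, put $y=x_i-x_s$, so that $\|y\|\le\gamma$. Then
\[
\rho^2\gamma^2<d(i,c)^2=\|y\|^2+2D\langle y,e\rangle+D^2\le5\gamma^2+2D\langle y,e\rangle.
\]
Since $h\ge0$ and $D\le2\gamma$, we get $\langle y,e\rangle\ge2h\gamma^2/D\ge h\gamma$. Therefore
\[
\|y-h\gamma e\|^2=\|y\|^2-2h\gamma\langle y,e\rangle+h^2\gamma^2\le(1-h^2)\gamma^2.
\]
So the ball of the stated radius around $x_s+h\gamma e$ contains $x_i$.
\end{proof}

\begin{lemma}\label{lem:load}
Properties (P1), (P2) and (P3) hold for $\rho=2.68$.
\end{lemma}

\begin{proof}
(P1) The sets $U_S(s)$ can only shrink as $S$ grows. If $d(s,S)\le\tau\gamma$, then every point of $B(s)$ is within $\gamma+\tau\gamma=\rho\gamma$ of $S$.

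(P2) Here $h=0.5456$, and $4(1-h^2)<2.81<2.8224=\tau^2$. By Lemma~\ref{lem:cap}, any two points of $U_S(s)$ are within $\tau\gamma$ of each other.

(P3) We first claim that if $U_S(u)$ and $U_S(o)$ share a point $a$, then adding $u$ lowers the load of $o$. If $\ell_S(o)=2$, this follows from (P2), because $d(o,u)\le d(o,a)+d(a,u)\le2\gamma$. If $\ell_S(o)=1$, then every $i\in U_S(o)$ satisfies $d(i,u)\le d(i,a)+d(a,u)\le\rho\gamma$, so the load becomes $0$.

Since $r(S^*)\le\gamma$, every $a\in U_S(u)$ lies in $U_S(o_a)$ for some $o_a\in S^*$. Together with (P1) and the claim, this proves (P3) when $\ell_S(u)\le1$.

Now let $\ell_S(u)=2$, and take $a,b\in U_S(u)$ with $d(a,b)>\tau\gamma$. If $o_a\ne o_b$, then both loads drop and we are done. Otherwise $o=o_a=o_b$ has load $2$. Let $z=(x_a+x_b)/2$. For $v\in\{u,o\}$, the parallelogram law gives
\[
\|x_v-z\|^2=\frac{d(v,a)^2+d(v,b)^2}{2}-\frac{d(a,b)^2}{4}\le\Big(1-\frac{\tau^2}{4}\Big)\gamma^2.
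\]
Hence $d(u,o)^2\le(4-\tau^2)\gamma^2\le\tau^2\gamma^2$, as $\tau^2\ge2$. By (P1), adding $u$ takes the load of $o$ from $2$ to $0$.
\end{proof}

\noindent
{\bf Cosine distances.}
The experiments in~\cite{RAK23} use the cosine distance, which does not obey the triangle inequality. After the embeddings are normalized, it equals $d(i,j)^2/2$. Theorem~\ref{thm:main} bounds the radius and the weight separately, against any set $S^*$. Keeping the output that is best for the cosine objective therefore gives a factor of $2.68^2<7.19$. The same conversion turns the radius factors $3$ and $1+\sqrt3$ into $9$ and about $7.46$.

\medskip\noindent
{\bf Complexity.}
All squared distances are computed once, in $O(n^2E)$ operations. For each $s$, we maintain the size of $U_S(s)$ and the number of its pairs at distance greater than $\tau\gamma$. These two counts determine the load. Initializing all counts takes $O(n^3)$ operations, and updating them when one point becomes covered takes $O(n^2)$. One run therefore costs $O(n^3)$, and all runs together cost $O(kn^5)$. The runs do not depend on $\lambda$, so one list of outputs serves every $\lambda$.

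\section{An algorithm for forbidden centers}\label{sec:forbidden}
We turn to the special case that is responsible for the hardness in general metrics. A set $F\subseteq G$ with $|F|\ge k$ is given, and we minimize $r(S)$ over the $k$-subsets of $F$. With no weight to control, there is no reason to stop selecting well-separated points early. We can then finish with the edge cover reduction of~\cite{NSS20}, applied to the caps of Lemma~\ref{lem:cap} in place of whole balls. In this section $\rho=2.58$ and $\tau=1.58$.

\begin{algorithm}[ht]
\SetAlgoLined
1. \textbf{Input:} Points $G$, allowed centers $F$, budget $k$, threshold $\gamma$.\\
2. Let $A$ be a maximal subset of $F$ with pairwise distances greater than $2\gamma$.\\
3. Let $T$ be a maximal subset of $\{i\in G:d(i,A)>\rho\gamma\}$ with pairwise distances greater than $\tau\gamma$.\\
4. Find a smallest set $M\subseteq F$ with $T\subseteq\bigcup_{f\in M}B(f)$.\\
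5. If there is no such set, or if $|A\cup M|>k$, report failure and stop.\\
6. Return any set $S$ of size $k$ with $A\cup M\subseteq S\subseteq F$.
\caption{An algorithm for Euclidean $k$-center with forbidden centers.}\label{alg:forbidden}
\end{algorithm}

\begin{theorem}\label{thm:forbidden}
Algorithm~\ref{alg:forbidden} can be implemented in polynomial time. If some set $S^*\subseteq F$ of size $k$ has $r(S^*)\le\gamma$, then the algorithm returns a set $S\subseteq F$ of size $k$ with $r(S)\le2.58\,\gamma$. Consequently, trying every $\gamma\in\{d(i,j):i,j\in G\}$ gives a $2.58$-approximation for Euclidean $k$-center with forbidden centers.
\end{theorem}

\begin{proof}
We first show that $|B(f)\cap T|\le2$ for every $f\in F$. By the maximality of $A$, we have $d(f,A)\le2\gamma$. By Lemma~\ref{lem:cap}, the set $B(f)\cap T\subseteq U_A(f)$ lies in a ball of radius $R=\gamma\sqrt{1-h^2}$, where now $h=0.4141$. Any three vectors $y_1,y_2,y_3$ of norm at most $R$ satisfy
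\[
\sum_{i<j}\|y_i-y_j\|^2=3\sum_i\|y_i\|^2-\Big\|\sum_iy_i\Big\|^2\le9R^2,
\]
so two of them are at squared distance at most $3R^2$. As $3(1-h^2)<2.49<2.4964=\tau^2$, the ball cannot contain three points of $T$.

We may thus view each nonempty set $B(f)\cap T$ as an edge or a loop on the vertex set $T$. Step 4 then asks for a minimum edge cover. If one exists, it is found in polynomial time by taking a maximum matching and adding one edge or loop for each unmatched vertex~\cite{Sch03}. The other steps are clearly polynomial.

Now let $S^*$ be as in the statement. Each point of $A$ has a center of $S^*$ within distance $\gamma$, and these $|A|$ centers are distinct. For each such center $o$, all of $B(o)$ is within $2\gamma$ of $A$, so $B(o)$ misses $T$. The other $k-|A|$ centers of $S^*$ therefore cover $T$. Hence $M$ exists, $|M|\le k-|A|$, and the algorithm does not fail.

Finally, any point that is farther than $\rho\gamma$ from $A$ is within $\tau\gamma$ of $T$, by the maximality of $T$. It is therefore within $\tau\gamma+\gamma=\rho\gamma$ of $M$.
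\end{proof}

\section{Discussion}
For Euclidean embeddings of any dimension, we have lowered the approximation factor for weighted $k$-center to $2.68$, and to $2.58$ in the case of forbidden centers. Some restriction on the metric is necessary for any factor below $3$, unless $\mathrm{P}=\mathrm{NP}$. The improvement concerns the worst-case ratio for the combined objective. Algorithm~\ref{alg:main} is slower than the algorithm of~\cite{RAK23}, it may use more weight than the optimal subset in exchange for a smaller radius, and we have not evaluated it experimentally.

We do not claim that either constant is optimal, and the lower bounds inherited from Euclidean $k$-center are less than $2$. A natural next step is to reach $2.58$ for arbitrary weights. Our two arguments do not combine directly, because a step of Phase 1 need not reduce the excess over $k$ when the remaining points are covered by an edge cover. A substitute for Eq.~\eqref{eq:drop} would be needed.

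\end{document}
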